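\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\sphere}{\mathbb{S}}
\newcommand{\proj}{\mathsf{P}^\perp}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ten}{\mathsf{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dive}{div}

\title{Spontaneous metastability and logarithmic coarsening\\ in the self-attention model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
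\maketitle

\begin{abstract}
Tokens moving under self-attention on the sphere $\sphere^{d-1}$ are known to stay near several clusters for an exponentially long time if they start near such clusters. We show that clusters form without any preparation, and we find the rate at which they disappear. For \emph{every} configuration of $n$ tokens in an open hemisphere, in any dimension, the trajectory consists of fewer than $n$ plateaux separated by irreversible mergers, followed by collapse. At inverse temperature $\beta$, a plateau whose closest clusters are at distance $g$ lasts $e^{\beta g^2/2}$, up to a polynomial factor. As a result, the energy is a staircase in logarithmic time, and after a polynomial transient at most $O((\beta/\log t)^{(d-1)/2})$ clusters survive at time $t$. The corresponding bound on the energy is uniform in $n$. For $n\leq\beta^{1/50}$ random tokens on the whole sphere we prove matching upper and lower bounds, which establishes the coarsening law $(\beta/\log t)^{(d-1)/2}$ in every dimension.
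\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A Transformer \cite{Vas} processes a prompt by passing $n$ vectors, the \emph{tokens}, through layers in which they interact by self-attention. In the model of \cite{GLPR}, which builds on \cite{San}, depth is a continuous time, the tokens $X=(x_1,\ldots,x_n)$ lie on the unit sphere $\sphere^{d-1}$, and
\begin{equation}\label{eq:model}
\dot x_i=\frac1{Z_i}\sum_{j=1}^nK_{ij}\,\proj_{x_i}x_j,
\qquad
K_{ij}=e^{\beta(\langle x_i,x_j\rangle-1)}=e^{-\frac\beta2\|x_i-x_j\|^2}.
\end{equation}
Here $\proj_x=I_d-xx^\top$ and $\beta$ is an inverse temperature. The choice $Z_i=\sum_jK_{ij}$ gives the softmax model (SA), and the choice $Z_i=n$ gives the unnormalized model (USA). All our results hold for both. In both models the energy
\[
\En(X)=\frac1{n^2}\sum_{i,j=1}^nK_{ij}\in\Big[\frac1n,1\Big]
\]
is nondecreasing. It is $2\beta$ times the energy $\mathsf E_\beta$ of \cite{GKPR}. If the tokens form $N$ tight, distant clusters of equal size, then $\En\approx1/N$.

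Almost every trajectory ends in a single cluster \cite{MTG,GLPR,CRMB,PRY}. Simulations at large $\beta$ show a long intermediate regime, in which the tokens gather in many clusters that merge ever more slowly. Geshkovski, Koubbi, Polyanskiy and Rigollet \cite{GKPR} proved this slow motion for tokens that start in small, well-separated caps. Their theorem leads to three questions.
\begin{itemize}
\item Do clustered states arise from initial data that are not already clustered?
\item What happens after the first escape time?
\item How many clusters are left at time $t$?
\end{itemize}
The first two are raised in \cite[\S4 and \S6]{GKPR}. The third asks for the \emph{coarsening law} of the model. We answer the first two for all data in a hemisphere. For the third, we prove an upper bound for all such data, and two-sided bounds for random data when $\beta$ is polynomially large in $n$.

\subsection{Main results}

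\begin{definition}[$L$-pointed configurations]
Let $L\geq1$. A configuration $X\in(\sphere^{d-1})^n$ is \emph{$L$-pointed} if some $w\in\sphere^{d-1}$ satisfies $\langle x_i,w\rangle\geq e^{-L}$ for all $i$.
\end{definition}

The definition asks for no separation and no randomness. The tokens may fill the hemisphere densely and come exponentially close to its boundary.

\begin{theorem}[Plateaux]\label{thm:plateaux}
Suppose $d,n\geq2$ and $\beta\geq1$. Let $X(\cdot)$ solve \eqref{eq:model} from an $L$-pointed configuration, and set
\[
P:=3000\,n^5\beta^3L^2 .
\]
There are times $0=t_0<\ldots<t_k<t_{k+1}=+\infty$, with $k<n$, and partitions $\Cc_0,\ldots,\Cc_k$ of $\{1,\ldots,n\}$ with the following properties. Each partition is strictly coarser than the previous one, and $\Cc_k$ has one block. For $\ell<k$, let $g_\ell$ be the least Euclidean distance at time $t_\ell$ between tokens in different blocks of $\Cc_\ell$.
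\begin{enumerate}
\item \emph{(Mergers are irreversible.)} If $i,j$ lie in the same block of $\Cc_\ell$, then
\[
\|x_i(t)-x_j(t)\|\leq e^{-\beta}e^{-(t-t_\ell)/2n}\qquad\text{for all }t\geq t_\ell .
\]
\item \emph{(Slow motion.)} If $\ell<k$ and $0\leq t-t_\ell\leq P^{-1}e^{\beta g_\ell^2/2}$, then $\|x_i(t)-x_i(t_\ell)\|\leq\beta^{-3}$ for all $i$.
\item \emph{(Lifetimes.)} If $\ell<k$, then
\[
P^{-1}e^{\beta g_\ell^2/2}-1\leq t_{\ell+1}-t_\ell\leq Pe^{\beta g_\ell^2/2}.
\]
\item \emph{(Coarsening.)} If $t>P$ and $t\in[t_\ell,t_{\ell+1})$, then
\[
|\Cc_\ell|\leq1+C\Big(\frac\beta{\log(t/P)}\Big)^{\frac{d-1}2},
\]
where $C$ depends only on $d$.
\end{enumerate}
\end{theorem}

The first three statements do not depend on the dimension. A stage with a small gap $g_\ell$ is over quickly, and a stage that lasts long begins with tight, separated clusters at rest. On the clock $t=e^{\beta s}$, which is the same for all initial data, this gives a staircase.

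\begin{corollary}[Staircase]\label{cor:stairs}
In the setting of Theorem \ref{thm:plateaux}, let $s_0=0$, $s_{\ell+1}=\max\{s_\ell,g_\ell^2/2\}$ for $\ell<k$, and $s_{k+1}=+\infty$. Then
\[
\Big|\En\big(X(e^{\beta s})\big)-\sum_{a\in\Cc_\ell}\frac{|a|^2}{n^2}\Big|\leq\frac1P
\qquad\text{if}\quad s_\ell+\frac{\log P}\beta\leq s\leq s_{\ell+1}-\frac{\log P}\beta .
\]
In particular, fix $d$ and take any sequence of such trajectories with $\beta\to+\infty$ and $\log n+\log L=o(\beta)$. Along a subsequence, $s\mapsto\En(X(e^{\beta s}))$ converges on $(0,+\infty)$ to a step function with locally finitely many jumps. The convergence is locally uniform away from the jumps.
\end{corollary}

For pointed data this answers \cite[Problem 2]{GKPR}, in the sense of subsequential and locally uniform convergence. The staircase proved in \cite[Theorem 6.4]{GKPR} concerns specially spaced tokens on a half circle, and a modified dynamics in which collisions are enforced.

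Our second theorem gives the height of the staircase. The relevant length scale is
\[
r(t):=\sqrt{\frac{\log t}\beta}.
\]

\begin{theorem}[Coarsening law]\label{thm:law}
Suppose $d,n\geq2$ and $\beta\geq1$, and let $X(\cdot)$ solve \eqref{eq:model}.
\begin{enumerate}
\item There is $C=C(d)$ such that, for every $n$ and every $L$-pointed $X(0)$,
\[
\En(X(t))\geq C^{-1}r(t)^{d-1}\qquad\text{whenever}\quad C\beta^{d+3}L^4\leq t\leq e^\beta .
\]
\item Suppose $n\leq\beta^{1/50}$. Let $x_1(0),\ldots,x_n(0)$ be independent, with densities at most $M$ with respect to the uniform law on $\sphere^{d-1}$. There is $C=C(d,M)$ such that the following holds with probability at least $1-C/n$. At every time $t$ with
\[
\Big(\frac{\log n}n\Big)^{\frac1{d-1}}\leq r(t)\leq\frac12,
\]
the tokens form $N(t)$ clusters of diameter at most $e^{-\beta}$, each containing at most $Cn\,r(t)^{d-1}$ tokens. Except for at most one pair, the clusters are at mutual distance at least $\beta^{-1/10}$. Moreover,
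\[
C^{-1}\Big(\frac\beta{\log t}\Big)^{\frac{d-1}2}\leq\ N(t),\ \frac1{\En(X(t))}\ \leq C\Big(\frac\beta{\log t}\Big)^{\frac{d-1}2}.
\]
\end{enumerate}
\end{theorem}

The second part assumes no hemisphere. It follows the system from about $n/\log n$ clusters down to a bounded number.

\begin{remark}[Pointed data]
If $n\leq d$, almost every configuration is pointed. Indeed, if the $d\times n$ matrix $X$ has least singular value $\varsigma>0$, the unit vector $w$ in the direction $X(X^\top X)^{-1}\mathbf1$ satisfies $\langle x_i,w\rangle\geq\varsigma/\sqrt n$. For arbitrary $n$, any configuration becomes $L$-pointed in $\sphere^d$ if each $x_i$ is replaced by $(\sqrt{1-e^{-2L}}\,x_i,e^{-L})$. Some assumption is needed, since a regular $n$-gon on a great circle is stationary. The caps in \cite[Theorem 1.2]{GKPR} need not lie in a hemisphere, so that result is not a special case of ours.
\end{remark}

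\begin{remark}[The mean-field regime]
The first part of Theorem \ref{thm:law} does not involve $n$. By continuity of the mean-field flow in its initial measure (see \cite[\S5]{GKPR}), it extends to every probability measure supported in $\{\langle x,w\rangle\geq e^{-L}\}$.
\end{remark}

\begin{remark}[What is not proved]
Theorem \ref{thm:plateaux} does not say that an exponentially long plateau with several clusters always occurs. That is false for some pointed data (\S\ref{sec:beyond}). We prove it for random data only when $n\leq\beta^{1/50}$. This exponent is not optimized, but our proof of the lower bound on $N(t)$ does not reach the dense regime $n\gg\beta^{(d-1)/2}$.
\end{remark}

\subsection{Discussion and outline}

\subsubsection{The total tension (\S\ref{sec:tension})}
The dissipation of energy controls the net force on each token. This says little about clustering, because large forces can cancel. We work instead with the \emph{tension}
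\[
\Ten(X):=\frac1{n^2}\sum_{i,j=1}^nK_{ij}\|x_i-x_j\|^2,
\]
in which nothing cancels. In a hemisphere, its integral over all time is at most $12\beta L^2$, whatever $n$ and $d$ are.

\subsubsection{A hierarchy of plateaux (\S\ref{sec:plateaux})}
Two nearby tokens can be pulled apart only at a rate controlled by the tension. Once they are close enough, there is not enough tension left to separate them. This defines mergers for the unmodified dynamics. It also removes the need to propagate a separation condition from one plateau to the next, which is the obstacle identified in \cite[\S6]{GKPR}.

\subsubsection{The coarsening law (\S\ref{sec:law} and \S\ref{sec:ties})}
Coarsening could be faster than our law in two ways: many clusters could contract together, or one cluster could grow by a long avalanche of mergers. A joint contraction expands volume in configuration space at a rate close to $\beta$, so random data avoid it. Avalanches are controlled by a deterministic argument, which bounds the distance travelled by the entropy lost in mergers.

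\subsection{Related work}

\paragraph{Self-attention dynamics}
See \cite{Rig} for a survey. Collapse from a hemisphere is \cite[Lemma 6.4]{GLPR}, and mean-field rates at high temperature are in \cite{CLPR}. The early growth of patterns near the uniform measure is studied in \cite{BPA1}. The idea that the closest pair of clusters merges first is due to \cite[\S6]{GKPR}. It is extended to all dimensions in \cite{BPA2}, up to a time just before the first collision. The exponential order of the lifetime of two prepared clusters is computed in \cite{AA}. Predictions for the initial number of clusters come from R\'enyi parking for causal attention \cite{KPR} and from modes of kernel density estimators \cite{GRS}. Theorem \ref{thm:plateaux} gives the upper bound $O(\beta^{(d-1)/2})$ from time $2P$ on.

\paragraph{Consensus and mean shift}
For symmetric consensus dynamics in Euclidean space, the tension is the dissipation of the variance. This is a standard way to prove clustering as $t\to+\infty$; see \cite{BHT,Cha}, and \cite{JM} for normalized weights. Proposition \ref{prop:tension} is a counterpart on the sphere that allows for the softmax normalization. The model (SA) is also a spherical version of Gaussian blurring mean shift, for which fast clustering followed by slow merging was observed in \cite{CP}. Convergence results for that algorithm are in \cite{YT}.

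\paragraph{Coarsening}
Exponentially weak interactions also govern the one-dimensional Allen--Cahn equation \cite{CaPe,OR}, and lead there to models driven by the smallest gap \cite{MNP}. Our entropy argument borrows the scheme of Kohn and Otto \cite{KO}, which combines a dissipation inequality with an interpolation inequality. Packing bounds are used to analyze agglomerative clustering in \cite{ABKS}. Volume expansion as a tool for almost-everywhere statements goes back at least to \cite{Ran}.

\section{The total tension}\label{sec:tension}

We first fix some notation. The weights $a_{ij}=K_{ij}/Z_i$ satisfy
\[
\frac{K_{ij}}n\leq a_{ij}\leq K_{ij},\qquad\frac1n\leq\sum_ja_{ij}\leq1,
\]
and $\|\proj_{x_i}x_j\|\leq\min\{1,\|x_i-x_j\|\}$. Differentiating the energy gives
\begin{equation}\label{eq:dissipation}
\dot\En=\frac{2\beta}{n^2}\sum_iZ_i\|\dot x_i\|^2 .
\end{equation}
All tokens follow the same vector field
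\[
v(x)=\sum_ja_j(x)\proj_xx_j,\qquad a_j(x)=\frac{K(x,x_j)}{Z(x)},\qquad K(x,y)=e^{\beta(\langle x,y\rangle-1)},
\]
where $Z(x)=\sum_jK(x,x_j)$ for (SA) and $Z(x)=n$ for (USA). We write $\theta_{ij}$ for the geodesic distance, so that $\frac2\pi\theta_{ij}\leq\|x_i-x_j\|\leq\theta_{ij}$. If $0<\theta_{ij}<\pi$ and $u$ is the unit tangent to the arc from $x_i$ to $x_j$, the first variation formula reads
\begin{equation}\label{eq:variation}
\dot\theta_{ij}=\int_{\text{arc}}\langle\nabla_uv,u\rangle .
\end{equation}
We often use the \emph{packing bound}: for $\delta\leq\pi$, a $\delta$-separated subset of $\sphere^{d-1}$ has at most $C(d)(1+s/\delta)^{d-1}$ points in a ball of radius $s$.

\begin{proposition}\label{prop:tension}
If $\beta\geq1$ and $X(0)$ is $L$-pointed, then
\begin{equation}\label{eq:tension}
\int_0^\infty\Ten(X(t))\diff t\leq12\beta L^2 .
\end{equation}
\end{proposition}

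\begin{proof}
The heights $z_i=\langle x_i,w\rangle$ satisfy
\[
Z_i\dot z_i=\sum_jK_{ij}\big(z_j-\langle x_i,x_j\rangle z_i\big).
\]
The right-hand side is nonnegative when $z_i$ is positive and minimal. So $\min_iz_i$ is nondecreasing, and $h_i=-\log z_i$ stays in $[0,L]$. Divide by $z_i$ and sum over $i$. Since $K_{ij}=K_{ji}$ and $z_j/z_i+z_i/z_j\geq2$,
\begin{equation}\label{eq:virial}
-\sum_iZ_i\dot h_i\geq\sum_{i,j}K_{ij}\big(1-\langle x_i,x_j\rangle\big)=\frac{n^2}2\Ten .
\end{equation}
For (USA), integration gives $\int_0^\infty\Ten\leq2L$.

For (SA), we integrate \eqref{eq:virial} by parts and obtain
\[
\frac12\int_0^t\Ten\leq L+\frac L{n^2}\int_0^t\sum_i|\dot Z_i| .
\]
We have $|\dot K_{ij}|\leq\beta K_{ij}\|x_i-x_j\|(\|\dot x_i\|+\|\dot x_j\|)$. By Cauchy--Schwarz and \eqref{eq:dissipation},
\[
\frac L{n^2}\sum_i|\dot Z_i|\leq\frac{2\beta L}{n^2}\sum_{i,j}K_{ij}\|x_i-x_j\|\|\dot x_i\|\leq L\sqrt{2\beta\,\Ten\,\dot\En}\leq\frac\Ten4+2\beta L^2\dot\En .
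\]
Since $0\leq\En\leq1$, it follows that $\int_0^t\Ten\leq4L+8\beta L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}, first part]
Write $r=r(t)$. Taking $C\geq e$, we have $\beta^{-1/2}\leq r\leq1$. By \eqref{eq:tension} there is a time $t'\leq t$ at which $\Ten\leq12\beta L^2/t$. Consider the configuration at that time.

Partition the sphere into at most $C_1(d)r^{1-d}$ sets of Euclidean diameter at most $r$. By Cauchy--Schwarz, the fraction of ordered pairs $(i,j)$ with $\|x_i-x_j\|\leq r$ is at least $r^{d-1}/C_1$. These pairs have $K_{ij}\geq t^{-1/2}$. Hence the fraction of pairs with $\beta^{-1/2}\leq\|x_i-x_j\|\leq r$ is at most
\[
\beta t^{1/2}\,\Ten\leq12\beta^2L^2t^{-1/2}\leq12\,C^{-1/2}\beta^{-\frac{d-1}2}\leq\frac{r^{d-1}}{2C_1}
\]
if $C$ is large enough. The other pairs at distance at most $r$ have $K_{ij}\geq e^{-1/2}$. Therefore $\En(X(t))\geq\En(X(t'))\geq e^{-1/2}r^{d-1}/(2C_1)$.
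\end{proof}

\section{A hierarchy of plateaux}\label{sec:plateaux}

In this section the hemisphere enters only through \eqref{eq:tension}. We also need the following estimate, proved in Appendix \ref{app:stick}.

\begin{lemma}[Sticking]\label{lem:stick}
Suppose $\beta\geq1$. Whenever $0<\theta_{ij}\leq\frac1{8\beta}$,
\[
\frac{\diff}{\diff t}\log\theta_{ij}\leq6\beta n^2\,\Ten-\frac1{2n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:plateaux}]
Set $\Theta=72n^2\beta^2L^2$, so that $6\beta n^2\int_0^\infty\Ten\leq\Theta$. Since $\Theta\geq288$,
\begin{equation}\label{eq:Theta}
nPe^\beta\leq\Theta^3e^{\Theta/2}\leq e^\Theta .
\end{equation}

\subsubsection*{Step 1. Merger times}
If $x_i(0)=x_j(0)$, the two tokens coincide forever and we set $T_{ij}=0$. Otherwise they never coincide, and $u_{ij}=\min\{0,\log(8\beta\theta_{ij})\}$ is locally Lipschitz. By Lemma \ref{lem:stick},
\begin{equation}\label{eq:u}
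u_{ij}(t)\leq u_{ij}(s)+\Theta-\frac1{2n}\big|\{t'\in[s,t]:u_{ij}(t')<0\}\big|\qquad\text{for }s\leq t .
\end{equation}
Define $T_{ij}=\inf\{t\geq0:u_{ij}(t)\leq-2\Theta\}\in[0,+\infty]$. Taking $s=T_{ij}$ in \eqref{eq:u} shows first that $u_{ij}$ stays negative after $T_{ij}$, and then that
\[
\theta_{ij}(t)\leq e^{-\Theta}e^{-(t-T_{ij})/2n}\qquad\text{for }t\geq T_{ij}.
\]
At time $t$, partition the tokens into the connected components of the graph with edges $\{(i,j):T_{ij}\leq t\}$. Let $t_1<\ldots<t_k$ be the positive times at which this partition changes, and let $\Cc_\ell$ be its value on $[t_\ell,t_{\ell+1})$. Two tokens in one block are joined by fewer than $n$ edges. By \eqref{eq:Theta}, every block of $\Cc_\ell$ has diameter at most
\begin{equation}\label{eq:diam}
P^{-1}e^{-\beta}e^{-(t-t_\ell)/2n}\qquad\text{for }t\geq t_\ell .
\end{equation}
This proves the first statement.

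\subsubsection*{Step 2. Unmerged tokens exchange little attention}
Taking $s=0$ in \eqref{eq:u}, we see that before $T_{ij}$ a pair spends a time at most $6n\Theta$ with $\theta_{ij}<\frac1{8\beta}$. When $\theta_{ij}\geq\frac1{8\beta}$, we have $K_{ij}\leq(4\pi\beta)^2K_{ij}\|x_i-x_j\|^2$. Therefore
\begin{equation}\label{eq:budget}
\sum_{i,j}\int_0^{T_{ij}}K_{ij}\diff t\leq6n^3\Theta+(4\pi\beta)^2n^2\int_0^\infty\Ten\leq(6n^3+27\beta)\Theta\leq P .
\end{equation}

\subsubsection*{Step 3. Upper-bounding the lifetimes}
Suppose $\Cc_\ell$ has at least two blocks, and set $\kappa_\ell=e^{-\beta g_\ell^2/2}\geq e^{-2\beta}$. Let $I_\ell(t)$ be the sum of $K_{ij}(t)$ over ordered pairs in different blocks of $\Cc_\ell$. Then $I_\ell(t_\ell)\geq2\kappa_\ell$.

By \eqref{eq:diam}, the sum of $1-K_{ij}(t_\ell)$ over pairs in a common block is at most $n^2\beta P^{-2}e^{-2\beta}\leq\kappa_\ell$. So the sum of $K_{ij}$ over these pairs can grow by at most $\kappa_\ell$ after $t_\ell$. The sum over all pairs is nondecreasing, and hence
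\[
I_\ell(t)\geq\kappa_\ell\qquad\text{for all }t\geq t_\ell .
\]
For $t<t_{\ell+1}$, every pair counted in $I_\ell(t)$ has $T_{ij}>t$. Thus \eqref{eq:budget} forces $t_{\ell+1}<+\infty$, so $\Cc_k$ has one block. It also gives
\begin{equation}\label{eq:sum}
\sum_{\ell<k}(t_{\ell+1}-t_\ell)\kappa_\ell\leq P,
\end{equation}
which contains the upper bound in the third statement.

\subsubsection*{Step 4. Slow motion}
Let $\ell<k$ and $0\leq t-t_\ell\leq1/(P\kappa_\ell)$. As long as no token has moved by more than $\frac1{2\beta}$ since $t_\ell$, pairs in different blocks have $K_{ij}\leq e\kappa_\ell$. The speed of each token is then at most the sum of \eqref{eq:diam} and $en\kappa_\ell$. Its displacement is thus at most $5n/P$, which is less than $\frac12\beta^{-3}$. By continuity this bound holds on the whole interval, which is the second statement.

The lower bound in the third statement is trivial if $P\kappa_\ell\geq1$. Otherwise $g_\ell^2\geq2\beta^{-1}\log P\geq4\beta^{-2}$. Different blocks then stay at distance at least $1/\beta$ on the interval above, so they do not merge there.

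\subsubsection*{Step 5. Counting clusters}
Let $t>P$ lie in $[t_\ell,t_{\ell+1})$ with $\ell<k$. By \eqref{eq:sum}, some $\ell'\leq\ell$ has $\kappa_{\ell'}\leq P/t$, that is, $g_{\ell'}^2\geq2\beta^{-1}\log(t/P)$. The packing bound gives $|\Cc_\ell|\leq|\Cc_{\ell'}|\leq Cg_{\ell'}^{1-d}$, and the fourth statement follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stairs}]
By \eqref{eq:sum}, $t_\ell\leq Pe^{\beta s_\ell}$. For $s$ in the stated range, $t=e^{\beta s}$ therefore satisfies $t\geq t_\ell$. By \eqref{eq:diam}, pairs in a common block have $1-1/P\leq K_{ij}(t)\leq1$. If $\ell<k$ and the range is nonempty, then $s_{\ell+1}=g_\ell^2/2$, $t\leq1/(P\kappa_\ell)$ and $\kappa_\ell\leq P^{-2}$. By Step 4, the other pairs have $K_{ij}(t)\leq e\kappa_\ell\leq1/P$. This proves the estimate.

Fix $s>0$. The first partition with $g_\ell^2/2>s$ has at most $Cs^{(1-d)/2}$ blocks, so at most that many of $s_1,\ldots,s_k$ exceed $s$. By a diagonal argument and Helly's theorem, we can pass to a subsequence along which these points converge and the monotone functions $s\mapsto\En(X(e^{\beta s}))$ converge pointwise. Since $\log P=o(\beta)$, the limit is constant between the limiting points. Monotone functions converge locally uniformly on intervals where their limit is continuous.
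\end{proof}

\section{The coarsening law}\label{sec:law}

We now prove the second part of Theorem \ref{thm:law}. Set
\[
q=\beta^{1/50}\geq n,\qquad\rho=q^{-4},\qquad\eta=q^{-7},\qquad\xi=e^{-\beta^2}.
\]
Constants may depend on $d$ and $M$. By enlarging $C$, we may assume that $n$, and hence $q$, is large. Distances are geodesic unless written as norms.

Let $\Cc$ be a partition of the tokens into blocks $a$ of sizes $m_a$. The configurations in which each block sits at one point form an invariant set for \eqref{eq:model}. We identify it with $(\sphere^{d-1})^\Cc$, write $y=(y_a)$ for its points, and write $\vol$ for its normalized volume. For a pair of blocks $\alpha=\{a,b\}$, let $\theta_\alpha$ be the distance from $y_a$ to $y_b$. The \emph{gap} of $y$ is $\theta_*=\min_\alpha\theta_\alpha$.

\begin{lemma}[One merger]\label{lem:merger}
The set $\{y:\rho\leq\theta_*\leq\pi/2\}$ is the disjoint union of a \emph{bad set} of volume at most $e^{-q^{11}}$ and of sets $\mathcal G_\alpha$, indexed by the pairs of blocks, with the following properties. Let $y\in\mathcal G_\alpha$ have gap $\theta_*$. The solution starting from $y$ reaches $\theta_\alpha=\xi$ at a first time $T$. At that time, merge the two blocks of $\alpha$ by moving one onto the other, according to a fixed ordering, and call the result $y^+$.
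\begin{enumerate}
\item[(i)] We have $\beta^{-3}\leq Te^{-\beta(1-\cos\theta_*)}\leq\beta^3$ and $n^2\int_0^T\Ten\leq q^3$.
\item[(ii)] We have $\theta_\alpha(0)\leq\theta_*+\eta$. All other pairs stay at distance at least $\theta_*/2-\eta$ on $[0,T]$, and so are all pairs in $y^+$.
\item[(iii)] A token whose block has size $m$ in $y$ and size $m^+$ in $y^+$ travels a total distance at most $\theta_*\min\{1,2\log(m^+/m)\}+\eta$.
\item[(iv)] For every Borel set $A$, $\vol\{y\in\mathcal G_\alpha:y^+\in A\}\leq e^{2q^2}\vol(A)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
Let $X,Y$ be two solutions of \eqref{eq:model} with $\beta\geq1$, and let $\Delta=\max_i\|x_i-y_i\|$. Then, for an absolute constant $C$ and almost every $t$,
\[
\dot\Delta\leq5\beta n^2\,\Ten(Y)\,\Delta+C\beta^2\Delta^2 .
\]
\end{lemma}

The proofs are in \S\ref{sec:ties} and Appendix \ref{app:stable}.

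\begin{proof}[Proof of Theorem \ref{thm:law}, second part]
We build a process with exact mergers, compare it with $X$, and then bound the size of its clusters.

\subsubsection*{Step 1. The initial configuration}
With probability at least $1-Cn^2\rho^{d-1}\geq1-C/n$, the tokens start at mutual distances at least $4\rho$.

Let $r_0=(\log n/n)^{1/(d-1)}\geq1/q$. A maximal $r_0$-separated set has at most $Cn$ points, and the balls of radius $r_0$ around them cover the sphere. By Chernoff's inequality, with probability at least $1-C/n$ each of these balls contains at most $C\log n$ tokens. By the packing bound,
\begin{equation}\label{eq:balls}
\text{each ball of radius $s\geq r_0$ contains at most $Cns^{d-1}$ of the $x_i(0)$.}
\end{equation}
We work on these two events.

\subsubsection*{Step 2. The merger process}
Start from $Y(0)=X(0)$ with blocks of size one, and apply Lemma \ref{lem:merger} repeatedly. We call each application a \emph{stage}. The process \emph{stops} when one block is left or the gap exceeds $\pi/2$. After that, $Y$ follows \eqref{eq:model} with no further mergers. The process \emph{fails} if a stage would begin in the bad set.

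We check that the gap is at least $\rho$ after every stage. Suppose that, when a stage begins, all blocks except possibly one special block are at mutual distances at least $D$. There are two cases.
\begin{itemize}
\item The merging pair does not contain the special block. Then $\theta_*\geq D-\eta$ by (ii). By (ii) and (iii), the blocks that do not merge end at mutual distances at least $D-3\eta$, and at distance at least $D/2-2\eta$ from the new block.
\item The special block merges with an ordinary one. The other blocks end at mutual distances at least $D-2\eta$. By (ii), and by (iii) applied to the ordinary block, their distance to the new block is at least
\[
\max\{\theta_*/2-\eta,\ D-\theta_*-2\eta\}\geq D/3-2\eta .
\]
\end{itemize}
In both cases the hypothesis holds again with $D-3\eta$, and with the new block as the special one. Initially $D=4\rho$, and $n\eta\leq q^{-6}$. So the gap is always at least $\rho$.

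Fix a sequence of $j$ merging pairs. By (iv) and induction, the probability that the first $j$ stages follow this sequence and end in a set $A$ is at most $M^ne^{2q^2j}\vol(A)$. There are at most $n^{2n}$ sequences in all. Hence the process fails with probability at most
\[
n^{2n}M^ne^{2q^3}e^{-q^{11}}\leq1/n .
\]
From now on we assume that it does not fail.

\subsubsection*{Step 3. Comparison with the true dynamics}
If the process stops with gap larger than $\pi/2$, the weights $K_{ij}$ between blocks are at most $e^{-\beta}$ at that moment. They stay below $3e^{-\beta}$ while the displacements are at most $\frac1{2\beta}$. So up to time $e^{\beta/2}$ the blocks move by at most $3ne^{-\beta/2}$, and this period adds at most $1$ to $n^2\int\Ten(Y)$. Together with (i), this gives
\[
n^2\int_0^{e^{\beta/2}}\Ten(Y)\diff t\leq q^4+1 .
\]
Each merger moves a token by at most $\xi$. As long as $\Delta\leq e^{-2\beta}$ and $t\leq e^{\beta/2}$, Lemma \ref{lem:stable} and Gr\"onwall's inequality yield
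\[
\Delta(t)\leq n\xi\exp\big(5\beta(q^4+1)+1\big)\leq e^{-\beta^2/2}.
\]
This bound therefore holds on all of $[0,e^{\beta/2}]$.

Now fix $t$ with $r_0\leq r:=r(t)\leq\frac12$, so that $q^{48}\leq\log t\leq\beta/4$. We take as clusters the $N(t)$ blocks of $Y(t)$. In $X(t)$ they have diameter at most $e^{-\beta}$. By (ii), all pairs of clusters except possibly one are at Euclidean distance at least $\rho/5\geq\beta^{-1/10}$.

\subsubsection*{Step 4. Gaps and times}
Let $J$ be the number of stages completed by time $t$, and let $\theta^{(j)}$ be the gap at the start of stage $j$. For $j\leq J$, (i) gives $\beta(1-\cos\theta^{(j)})\leq2\log t$. Hence
\begin{equation}\label{eq:R}
\theta^{(1)},\ldots,\theta^{(J)}\leq R:=\pi r .
\end{equation}
If the process has not stopped by time $t$, some stage $j\leq J+1$ lasts at least $t/n$. Then (i) gives $\beta(1-\cos\theta^{(j)})\geq\frac12\log t$, so $\theta^{(j)}\geq r$. If it has stopped, there is one block or the gap exceeded $\pi/2$. In all cases the packing bound gives
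\begin{equation}\label{eq:Nupper}
N(t)\leq Cr^{1-d}.
\end{equation}

\subsubsection*{Step 5. Distance travelled and entropy}
Let $a$ be a block of $Y(t)$, and let $y_a$ be its position at the end of stage $J$. Let $\Lambda$ be the average, over the tokens of $a$, of the total distance travelled in the first $J$ stages. We claim that
\begin{equation}\label{eq:Lambda}
\Lambda\leq CR .
\end{equation}
For an integer $h\geq0$, let $j_h$ be the largest $j\in\{0,\ldots,J\}$ such that $\theta^{(1)},\ldots,\theta^{(j)}\leq2^{-h}R$. By \eqref{eq:R} we have $j_0=J$, and $j_h=0$ for large $h$. After $j_h$ stages, $a$ is a union of blocks $b$. Let $\pi_b=m_b/m_a$, and let
\[
H_h=\sum_b\pi_b\log\frac1{\pi_b}
\]
be the entropy of this partition. For each token, the terms $\log(m^+/m)$ in (iii) telescope over the stages $j_{h+1}<j\leq j_h$. The average of their sum over $a$ is $H_{h+1}-H_h$. Since $n\eta\leq R$,
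\begin{equation}\label{eq:KO1}
\Lambda\leq R+2R\sum_{h\geq0}2^{-h}H_{h+1}.
\end{equation}

We now bound the entropies in terms of $\Lambda$. If $j_h=J$, then $H_h=0$. Otherwise, the blocks present after $j_h$ stages are $\delta$-separated with $\delta=2^{-h}R$. Let $D_b$ be the distance from the position of $b$ at that moment to $y_a$. Then $\sum_b\pi_bD_b\leq\Lambda$. The packing bound, summed over dyadic annuli, gives $\sum_b(1+D_b/\delta)^{-d}\leq C$. By Gibbs' and Jensen's inequalities,
\begin{equation}\label{eq:KO2}
H_h\leq\log C+d\sum_b\pi_b\log\Big(1+\frac{D_b}\delta\Big)\leq\log C+d\log\Big(1+\frac{2^h\Lambda}R\Big).
\end{equation}
Combining \eqref{eq:KO1} and \eqref{eq:KO2}, we find $\Lambda/R\leq C+C\log(1+\Lambda/R)$. This proves \eqref{eq:Lambda}.

\subsubsection*{Step 6. Conclusion}
By \eqref{eq:Lambda} and Markov's inequality, at least half of the tokens of $a$ started within distance $Cr$ of $y_a$. Thus \eqref{eq:balls} gives $m_a\leq Cnr^{d-1}$ for every block, and so $N(t)\geq C^{-1}r^{1-d}$.

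By Step 3, each token of $X(t)$ satisfies $\sum_jK_{ij}\leq2\max_am_a+1$. Hence $\En(X(t))\leq Cr^{d-1}$. Finally, $K_{ij}\geq\frac12$ within a cluster. So $\En(X(t))\geq\frac1{2N(t)}$ by Cauchy--Schwarz, and \eqref{eq:Nupper} completes the proof.
\end{proof}

\section{Ties are unstable}\label{sec:ties}

\begin{proof}[Proof of Lemma \ref{lem:merger}]
Throughout the proof, $\theta_*$ denotes the initial gap.

\subsubsection*{Step 1. A change of clock}
For a pair $\gamma=\{a,b\}$, set
\[
W_\gamma=m_am_bK(y_a,y_b),\qquad W=\sum_\gamma W_\gamma,\qquad p_\gamma=\frac{W_\gamma}W .
\]
Set also $\omega_a=m_aZ(y_a)\in[1,q^2]$ and $\mu_\gamma=\omega_a^{-1}+\omega_b^{-1}\in[2q^{-2},2]$. We use the time $\sigma$ given by $\mathrm d\sigma=W\diff t$, and a prime denotes $\mathrm d/\mathrm d\sigma$. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:G}
y_a'=G_a(y):=\frac1{\omega_a}\sum_{b\neq a}p_{\{a,b\}}\proj_{y_a}y_b=\frac{\nabla_a\log W}{\beta\omega_a}.
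\end{equation}
Note that $\|G_a\|\leq1$, $W\leq q^2$ and $0\leq(\log W)'\leq2\beta$.

We compute the divergence of $G$. Write $c_\gamma=\cos\theta_\gamma$. The spherical Laplacian in $y_a$ satisfies $\Delta_ac_\gamma=-(d-1)c_\gamma$ for $a\in\gamma$. Hence
\[
\Delta_a\log W=\frac{\beta^2}2\sum_{\gamma,\tilde\gamma}p_\gamma p_{\tilde\gamma}\|\nabla_ac_\gamma-\nabla_ac_{\tilde\gamma}\|^2-\beta(d-1)\sum_{\gamma\ni a}p_\gamma c_\gamma .
\]
For (USA), $\omega_a$ is constant. For (SA), $\nabla_a\omega_a=\nabla_aW$, so differentiating $1/\omega_a$ contributes $-\sum_a\omega_a^{-1}\langle\nabla_aW,G_a\rangle\geq-W'$. In both cases,
\begin{equation}\label{eq:div}
\dive G\geq\beta V-(d-1)\sum_\gamma p_\gamma\mu_\gamma\cos\theta_\gamma-W',
\end{equation}
where $V=\frac12\sum_a\omega_a^{-1}\sum_{\gamma,\tilde\gamma}p_\gamma p_{\tilde\gamma}\|\nabla_ac_\gamma-\nabla_ac_{\tilde\gamma}\|^2\geq0$. Given distinct pairs $\alpha,\gamma$, we keep only a block in $\alpha\setminus\gamma$ and find
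\begin{equation}\label{eq:V}
V\geq q^{-2}p_\alpha p_\gamma\sin^2\theta_\alpha .
\end{equation}
We also record that
\begin{equation}\label{eq:close}
p_\gamma\geq q^{-16}p_{\tilde\gamma}\quad\Longrightarrow\quad\theta_\gamma\leq\theta_{\tilde\gamma}+q^{-20}.
\end{equation}
Indeed, the hypothesis gives $c_{\tilde\gamma}-c_\gamma\leq18\beta^{-1}\log q$, whereas $c_{\tilde\gamma}-c_\gamma\geq\frac2{\pi^2}(\theta_\gamma-\theta_{\tilde\gamma})^2$ if $\theta_\gamma\geq\theta_{\tilde\gamma}$.

\subsubsection*{Step 2. One pair takes the lead}
Say that $\alpha$ \emph{leads} if $p_\gamma\leq q^{-16}p_\alpha$ for all $\gamma\neq\alpha$. The bad set consists of those $y$ for which no pair leads at any $\sigma\in[0,q^{-8}]$.

Take such a $y$ and such a $\sigma$, and let $\alpha$ maximize $p_\alpha$. Then $p_\alpha\geq q^{-2}$, and some other pair has $p_\gamma\geq q^{-18}$. By \eqref{eq:close}, $\theta_\alpha=\theta_*+O(q^{-8})$, so $\sin\theta_\alpha\geq\rho/2$. Thus $V\geq q^{-30}/4$ by \eqref{eq:V}, and \eqref{eq:div} gives
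\[
\int_0^{q^{-8}}\dive G\diff\sigma\geq\frac{q^{12}}4-O(q^2)\geq q^{11}.
\]
The flow of $G$ at time $q^{-8}$ is a diffeomorphism, and its Jacobian is at least $e^{q^{11}}$ on the bad set. The image has volume at most $1$, so the bad set has volume at most $e^{-q^{11}}$.

Let $\mathcal G_\alpha$ consist of the remaining $y$ for which $\alpha$ is the first pair to lead. Fix $y\in\mathcal G_\alpha$, write $\alpha=\{a,b\}$, and let $\sigma_1\leq q^{-8}$ be the first time at which $\alpha$ leads. By \eqref{eq:close}, $\theta_\alpha=\theta_*+O(q^{-8})$ on $[0,\sigma_1]$.

\subsubsection*{Step 3. The leading pair merges}
Put $\varepsilon=1-p_\alpha$. By \eqref{eq:G}, the blocks outside $\alpha$ have speed at most $\varepsilon$, and
\begin{equation}\label{eq:speeds}
\begin{gathered}
\|y_a'\|=\frac{\sin\theta_\alpha}{\omega_a}+O(\varepsilon),\qquad
\|y_b'\|=\frac{\sin\theta_\alpha}{\omega_b}+O(\varepsilon),\\
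\theta_\alpha'=-\mu_\alpha\sin\theta_\alpha+O(\varepsilon).
\end{gathered}
\end{equation}
Let $\lambda_a,\lambda_b$ be the distances travelled by $a,b$ since time $0$. As long as $\int_{\sigma_1}^\sigma\varepsilon\leq q^{-8}$, the other blocks travel $O(q^{-8})$, and
\begin{equation}\label{eq:lengths}
\lambda_a+\lambda_b+\theta_\alpha\leq\theta_*+O(q^{-8}).
\end{equation}
Each of $y_a(\sigma),y_b(\sigma)$ is then within $\theta_*/2+O(q^{-8})$ of one of $y_a(0),y_b(0)$. Consequently,
\begin{equation}\label{eq:third}
\theta_\gamma\geq\theta_*/2-O(q^{-8})\geq\rho/3\qquad\text{for all }\gamma\neq\alpha .
\end{equation}
We show that $\int_{\sigma_1}^\sigma\varepsilon$ remains below $q^{-8}$ until $\theta_\alpha=\xi$.

\emph{From $\sigma_1$ until $\theta_\alpha=\rho/10$.} While $\alpha$ leads and $\rho/10\leq\theta_\alpha\leq2$, we have $\varepsilon\leq q^{-14}$, and so
\begin{equation}\label{eq:phase1}
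\theta_\alpha'=-\big(\mu_\alpha+O(q^{-10})\big)\sin\theta_\alpha\leq-q^{-2}\sin\theta_\alpha .
\end{equation}
Suppose that $p_\gamma=q^{-16}p_\alpha$ at such a time. Then $|\theta_\gamma-\theta_\alpha|\leq q^{-20}$ by \eqref{eq:close}. Since $\gamma$ contains at most one of $a,b$, \eqref{eq:speeds} gives
\begin{align*}
\frac1\beta\Big(\log\frac{p_\alpha}{p_\gamma}\Big)'
&\geq\mu_\alpha\sin^2\theta_\alpha-\frac{\sin\theta_\alpha\sin\theta_\gamma}{\min\{\omega_a,\omega_b\}}-O(q^{-14})\\
&\geq q^{-2}\sin^2\theta_\alpha-O(q^{-14})>0 .
\end{align*}
So $\alpha$ keeps the lead. By \eqref{eq:phase1}, $\theta_\alpha$ reaches $\rho/10$ within a time $O(q^2\log q)\leq q^3$. During this time $\int\varepsilon\leq q^{-11}$.

\emph{From $\theta_\alpha=\rho/10$ until $\theta_\alpha=\xi$.} Recall that $\beta\rho^2=q^{42}$. While $\theta_\alpha\leq\rho/10$ and \eqref{eq:third} holds, we have $\varepsilon\leq e^{-q^{41}}$. We claim that
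\begin{equation}\label{eq:phase2}
\theta_\alpha'=-\big(\mu_\alpha+O(e^{-q})\big)\sin\theta_\alpha\leq-q^{-2}\sin\theta_\alpha .
\end{equation}
For $\theta_\alpha\geq1/\beta$ this follows from \eqref{eq:speeds}. For $\theta_\alpha\leq1/\beta$, let $v^0$ be the field obtained from $v$ by dropping the tokens outside $a\cup b$ from all sums. On the arc from $y_a$ to $y_b$, the denominators of $v$ and $v^0$ are at least $1$. The dropped kernels are at most $e^{-q^{41}}$ there, and differentiation costs a factor $O(\beta)$. Hence $\|\nabla(v-v^0)\|\leq e^{-q}$ on the arc. Under $v^0$ alone, $\theta_\alpha$ would decrease at the rate $W_\alpha(\mu_\alpha+O(e^{-q}))\sin\theta_\alpha$ in the time $t$. By \eqref{eq:variation}, the field $v-v^0$ changes this rate by at most $e^{-q}\theta_\alpha$. Dividing by $W\geq\frac12$ gives \eqref{eq:phase2}.

By \eqref{eq:phase2}, this second period lasts at most $2q^2\beta^2$, so it adds at most $e^{-q}$ to $\int\varepsilon$. The bound on $\int\varepsilon$ is therefore never reached. We conclude that \eqref{eq:lengths} and \eqref{eq:third} hold until $\theta_\alpha=\xi$, which happens at a time $\Sigma\leq\beta^3$.

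\subsubsection*{Step 4. Proof of (i), (ii) and (iii)}
We have $T=\int_0^\Sigma W^{-1}\diff\sigma$ and $1\leq W(0)e^{\beta(1-\cos\theta_*)}\leq q^2$. Since $W$ is nondecreasing, $T\leq\beta^3/W(0)$. Since $\Sigma\geq(\rho-\xi)/2\geq1/\beta$ and $(\log W)'\leq2\beta$, we also have $T\geq e^{-2}/(\beta W(0))$. Next, \eqref{eq:phase1} and \eqref{eq:phase2} give
\[
n^2\int_0^T\Ten\diff t\leq\int_0^\Sigma\big(2\theta_\alpha^2+8\varepsilon\big)\diff\sigma=O(q^2).
\]
This proves (i). Statement (ii) follows from Step 2 and \eqref{eq:third}, since the final move has length $\xi$.

For (iii), the blocks outside $\alpha$ travel less than $\eta$. Both $a$ and $b$ travel at most $\theta_*+\eta$, by \eqref{eq:lengths}. Suppose $m_a\geq m_b$ and write $m^+=m_a+m_b$. The claim for $b$ follows because $2\log(m^+/m_b)\geq1$. For (SA), \eqref{eq:third} gives
\[
Z(y_a)-Z(y_b)\geq(m_a-m_b)\big(1-K(y_a,y_b)\big)-ne^{-q}\geq-\tfrac12 .
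\]
So $Z(y_a)\geq Z(y_b)/2$ in both models, and
\[
\frac{\omega_a^{-1}}{\mu_\alpha}=\frac{\omega_b}{\omega_a+\omega_b}\leq\frac{2m_b}{m^+}\leq2\log\frac{m^+}{m_a}.
\]
Integrating \eqref{eq:speeds} gives the claim for $a$.

\subsubsection*{Step 5. Proof of (iv)}
By \eqref{eq:phase1} and \eqref{eq:phase2}, the function $\mu_\alpha\cos\theta_\alpha$ equals $-(\log\sin\theta_\alpha)'$ on $[\sigma_1,\Sigma]$, up to an error of integral $O(q^{-7})$. The other terms of the sum in \eqref{eq:div} have integral $O(q^{-8})$, as does the contribution of $[0,\sigma_1]$. Since $V\geq0$ and $W\leq q^2/2$,
\begin{equation}\label{eq:jac}
\int_0^\Sigma\dive G\diff\sigma\geq(d-1)\log\xi-q^2 .
\end{equation}
Let $\Phi$ be the flow of $G$, and let $\mathcal H$ be the hypersurface $\{\theta_\alpha=\xi\}$, with unit normal $\nu$. Every $y\in\mathcal G_\alpha$ equals $\Phi_{-\Sigma}(\bar y)$ for some $(\bar y,\Sigma)\in\mathcal H\times[0,\beta^3]$. At this point the Jacobian of $(\bar y,\Sigma)\mapsto\Phi_{-\Sigma}(\bar y)$ is
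\[
|\langle G(\bar y),\nu\rangle|\exp\Big(-\int_0^\Sigma\dive G\diff\sigma\Big)\leq3\xi\cdot\xi^{1-d}e^{q^2},
\]
by \eqref{eq:phase2} and \eqref{eq:jac}. The point $y^+$ is obtained from $\bar y$ by deleting one coordinate, and that coordinate ranges over a geodesic sphere of radius $\xi$. So the part of $\mathcal H$ that leads to $y^+\in A$ has area at most $C\xi^{d-2}\vol(A)$. The powers of $\xi$ cancel, and the area formula gives
\[
\vol\{y\in\mathcal G_\alpha:y^+\in A\}\leq C\beta^3e^{q^2}\vol(A)\leq e^{2q^2}\vol(A).\qedhere
\]
\end{proof}

\section{Beyond sparse configurations}\label{sec:beyond}

In the theory of Kohn and Otto \cite{KO}, the bound that holds for all data says that coarsening cannot be too fast. For self-attention in a hemisphere, it says that coarsening cannot be too slow. The following example shows that the opposite bound needs some form of genericity.

Let $d\geq3$ and $n=\lceil\sqrt\beta\rceil\geq3$. Place the tokens at the vertices of a regular $n$-gon at height $z=\frac12$, centered on the axis $w$. By symmetry they remain a regular $n$-gon. Neighboring tokens have $K_{ij}\geq e^{-2\pi^2}$, so
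\[
\dot z=z\sum_ja_{1j}\big(1-\langle x_1,x_j\rangle\big)\geq\frac{2e^{-2\pi^2}}n\sin^2\Big(\frac\pi n\Big)\,z(1-z^2).
\]
The polygon shrinks to diameter $e^{-\beta}$ in time $O(\beta^{5/2})$, with no exponentially long plateau. On the way, its energy takes every value from $O(\beta^{-1/2})$ up to $1$. No window of energies in this range can therefore force metastability uniformly in $n$; compare \cite[Problem 1]{GKPR}.

The polygon is a tie that lasts forever. The proof in \S\ref{sec:ties} excludes ties between distant clusters, but in a dense configuration the negative term of \eqref{eq:div} is no longer small. Two problems remain.

\begin{problem}
Does the lower bound on $N(t)$ in Theorem \ref{thm:law} hold for uniformly random tokens when $n\gg\beta^{(d-1)/2}$?
\end{problem}

\begin{problem}
Let $d\geq3$, and take uniformly random tokens on the whole sphere. Is $\int_0^\infty\Ten\diff t$ bounded by a polynomial in $n$ and $\beta$ with high probability? By \S\ref{sec:plateaux}, this would give all the conclusions of Theorem \ref{thm:plateaux}, with a polynomial $P$.
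\end{problem}

\appendix

\section{Toolkit}

\subsection{Proof of Lemma \ref{lem:stick}}\label{app:stick}

\begin{proof}
Let $u$ be a unit tangent vector at $x$. For (USA),
\[
\langle\nabla_uv,u\rangle=\sum_la_l(x)\big(\beta\langle u,x_l\rangle^2-\langle x,x_l\rangle\big).
\]
For (SA) there is the additional term $-\beta(\sum_la_l(x)\langle u,x_l\rangle)^2\leq0$. Since $\langle u,x_l\rangle=\langle u,x_l-x\rangle$ and $\beta\geq1$, both models satisfy
\[
\langle\nabla_uv,u\rangle\leq\sum_la_l(x)\big(2\beta\|x-x_l\|^2-1\big).
\]
Let $x$ lie on the arc from $x_i$ to $x_j$, so that $\|x-x_i\|\leq\frac1{8\beta}$. Then $e^{-1/4}\leq a_l(x)/a_{il}\leq e^{1/4}$, and $2\beta\|x-x_l\|^2\leq4\beta\|x_i-x_l\|^2+\frac1{16}$. Hence
\[
\langle\nabla_uv,u\rangle\leq4e^{1/4}\beta\sum_la_{il}\|x_i-x_l\|^2-\frac{15}{16}e^{-1/4}\sum_la_{il}\leq6\beta n^2\,\Ten-\frac1{2n}.
\]
The lemma follows from \eqref{eq:variation}.
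\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}

\begin{proof}
Write \eqref{eq:model} as $\dot x_i=F_i(X)$, where
\[
F_i(X)=\sum_ja_{ij}(X)\Big(x_j-x_i+\frac12\|x_i-x_j\|^2x_i\Big).
\]
With $K_{ij}=e^{-\beta\|x_i-x_j\|^2/2}$, this formula defines $F_i$ on the product of the closed unit balls. Its second derivative there is $O(\beta^2)$ for the maximum norm, because $\sum_ja_{ij}\leq1$ and the first two derivatives of $\log K_{ij}$ are $O(\beta)$.

Let $u_i=x_i-y_i$, evaluate the weights at $Y$, and set $\tau_i=\sum_ja_{ij}\|y_i-y_j\|^2\leq n^2\Ten(Y)$. Taylor's formula gives
\begin{align*}
\dot u_i={}&\sum_ja_{ij}(u_j-u_i)+\sum_ja_{ij}\langle y_i-y_j,u_i-u_j\rangle y_i+\frac{\tau_i}2u_i\\
&+\sum_jDa_{ij}[u]\,\proj_{y_i}y_j+O(\beta^2\Delta^2).
\end{align*}
Take the inner product with $u_i$, for an index with $\|u_i\|=\Delta$. The first term is then nonpositive. The second is $O(\Delta^3)$, because $\langle y_i,u_i\rangle=-\frac12\|u_i\|^2$. For the fourth we use
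\[
|Da_{ij}[u]|\leq2\beta\Delta\,a_{ij}\Big(\|y_i-y_j\|+\sum_la_{il}\|y_i-y_l\|\Big),
\]
and Cauchy--Schwarz bounds its contribution by $4\beta\tau_i\Delta^2$. Altogether $\Delta\dot\Delta\leq5\beta\tau_i\Delta^2+C\beta^2\Delta^3$, which proves the lemma.
\end{proof}

\end{document}
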